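\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb }
\def\phi{\varphi }
\def\eps{\varepsilon }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\re}{Re}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Bessel hypergroups on matrix cones:\\
Homomorphisms and rigidity of the convolution algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider R\"osler's Bessel hypergroups on the cones of positive
semidefinite $q\times q$-matrices over $\b F=\b R,\b C,\b H$, with index
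$\mu>d(q-1/2)$ or $\mu=pd/2$, where $d=\dim_{\b R}\b F$ and $p\ge q$ is an
integer. Voit determined their automorphisms for $\b F=\b R,\b C$ and
$\mu>d(q-1/2)$, and conjectured the answer for $\b H$. We classify all
homomorphisms between any two of these hypergroups and find that the conjecture
holds precisely for $q\ne2$. Our main result is that every algebra isomorphism
between the $L^1$-algebras or the measure algebras of two such hypergroups
comes from a hypergroup isomorphism. Neither isometry nor positivity is
assumed. The proof rests on a theorem of Beurling--Helson type for Hankel
transforms of matrix argument.
\end{abstract}

\section{Introduction}

In \cite{R}, R\"osler constructed commutative hypergroups $X_{q,\mu}(\b F)$ on
the cones $\Pi_q(\b F)$ of positive semidefinite matrices over
$\b F=\b R,\b C,\b H$. Their characters are Bessel functions of matrix
argument. With $d=\dim_{\b R}\b F$, the index $\mu$ ranges over
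\[
\mathcal M_q:=\{pd/2:\ p=q,q+1,\ldots\}\ \cup\ ]d(q-1/2),\infty[ .
\]
For $\mu=pd/2$, the measure algebra of $X_{q,\mu}(\b F)$ is the algebra of
bounded measures on the $p\times q$-matrices which are invariant under the left
action of the unitary group. Voit \cite{V} began the study of the algebraic
structure of these hypergroups, and their automorphisms were later used in
probability theory by Hazod \cite{Ha}. In this paper we ask for all
homomorphisms between these hypergroups, and for all isomorphisms between their
convolution algebras.

Let us first look at the classical situation. By the theorem of Beurling and
Helson \cite{BeH}, each automorphism of the Banach algebra $L^1(\b R)$ acts on
Fourier transforms by an affine change of the variable. Cohen \cite{C}
described the homomorphisms for all locally compact abelian groups. For
hypergroups, Bloom and Walter \cite{BW} related \emph{isometric} isomorphisms
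of measure algebras to homeomorphisms of the underlying spaces. The case $q=1$
of our setting contains the algebras of radial Fourier transforms on $\b R^p$.
These were studied by Gatesoupe \cite{G1}, \cite{G2}, who identified them, away
from the origin, with weighted Fourier algebras on the line. For endomorphisms
of weighted Fourier algebras see Leblanc \cite{L}. Our arguments include
rank one, but we claim novelty only in higher rank.

In higher rank the closest result is the main theorem of \cite{V}. We use the
variable $x=r^2$ in place of the variable $r$ of \cite{R} and \cite{V}. The
theorem then says that for $\mu>d(q-1/2)$ and $\b F=\b R,\b C$, the hypergroup
automorphisms are the maps $x\mapsto axa^*$ and $x\mapsto ax^ta^*$ with
$a\in GL(q,\b F)$. For $\b F=\b H$ it is conjectured at the end of Section~4 of
\cite{V} that the automorphism group is generated by the maps $x\mapsto axa^*$
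and by certain automorphisms of $\b H$ acting on the entries.

Now let $X=X_{q,\mu}(\b F)$ and $X'=X_{q',\mu'}(\b F')$ be any two of the
hypergroups above. We first determine all hypergroup homomorphisms $X\to X'$
(Theorem \ref{hom}). Nonzero ones exist only for $\mu=\mu'$, and they are
explicit linear maps. In particular we obtain $\Aut(X)$ for all three fields
and all $\mu\in\mathcal M_q$. The conjecture of \cite{V} turns out to be true
for $q\ne2$ and false for $q=2$.

We then drop the assumption that a map between the underlying spaces is given.
Let $\mu\le\mu'$, and let $\Phi$ be any nonzero algebra homomorphism from
$L^1(X)$ to the measure algebra $M_b(X')$. We prove that $\Phi$ acts on Fourier
transforms by a change of the variable which is constant or linear, and that it
is constant unless $\mu=\mu'$ (Theorem \ref{main}). It follows that every
algebra isomorphism $L^1(X)\to L^1(X')$ or $M_b(X)\to M_b(X')$ is induced by a
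hypergroup isomorphism (Theorem \ref{iso}). Thus each of these algebras
determines $q$, $\mu$ and, for $q\ge2$, the field, and
\[
\Aut(L^1(X))\simeq\Aut(M_b(X))\simeq\Aut(X).
\]

The idea of the proof is the following. With one exception, the characters of
slowest decay in the local $L^2$-sense are those whose parameter is close to a
matrix of rank one. A change of the variable which operates on Fourier
transforms has to respect the phase functions of these characters. We extract
the phases by taking weak limits, a device familiar from the proofs of the
theorems of Beurling--Helson and Cohen. The exception is $X_{2,1}(\b R)$, which
is treated by a separate argument.

Section 2 fixes the notation and lists the known facts which we use. Hypergroup
homomorphisms are classified in Section 3. Sections 4 and 5 contain
preparations on the convolution algebras and on the characters. In Section 6 we
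prove a local theorem of Beurling--Helson type, from which the main results
are derived in Section 7.

\section{Bessel hypergroups on matrix cones}

For the material of this section see \cite{FK}, \cite{R}, \cite{V}, and for
harmonic analysis on commutative hypergroups see \cite{BH}.

\subsection{Bessel functions}

The space $M_{p,q}=M_{p,q}(\b F)$ of $p\times q$-matrices carries the scalar
product $(\xi|\eta)=\re\tr(\xi^*\eta)$, and $\b F^q=M_{q,1}$. We write
$H_q\supset\Pi_q\supset\Omega_q$ for the Hermitian, positive semidefinite and
positive definite matrices, and $\Delta$ for the determinant on $H_q$. For
$\mu\ge dq/2$ the Bessel function is the entire function
\[
\mathcal J_\mu(z)=\sum_\lambda
\frac{(-1)^{|\lambda|}}{(\mu)_\lambda|\lambda|!}Z_\lambda(z),
\qquad (\mu)_\lambda=\prod_{j=1}^q\bigl(\mu-\tfrac d2(j-1)\bigr)_{\lambda_j},
\]
where $\lambda$ runs over the partitions with at most $q$ parts and the
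$Z_\lambda$ are the zonal polynomials. For fixed $\b F$ and $\mu$, the value
$\mathcal J_\mu(z)$ depends only on the nonzero eigenvalues of $z$, and not on
$q$. We have $Z_{(2)}+Z_{(1,1)}=(\tr z)^2$, and $Z_{(1,1)}$ is a positive
multiple of the second elementary symmetric function of the eigenvalues. As
$0<(\mu)_{(1,1)}<(\mu)_{(2)}$, it follows that for $z\in\Pi_q$
\begin{equation}\label{taylor}
\mathcal J_\mu(z)=1-\frac{\tr z}{\mu}+Q_\mu(z)+O(\|z\|^3),\qquad
Q_\mu(z)\ge\frac{(\tr z)^2}{2\mu(\mu+1)} .
\end{equation}
Here $Q_\mu$ is a quadratic form, and equality holds if and only if $z$ has
rank at most one.

For $x,y\in\Pi_q$ and $w\in\b F^q$ put
\[
\phi_x(y)=\phi_y(x):=\mathcal J_\mu\bigl(\tfrac14\sqrt y\,x\sqrt y\bigr),
\qquad S_w(y):=\sqrt{w^*yw}.
\]
Let $j_{\mu-1}(s)={}_0F_1(\mu;-s^2/4)$. Then, for rectangular matrices $a$ as
well as square ones,
\begin{equation}\label{cov}
\phi_{axa^*}(y)=\phi_x(a^*ya),\qquad \phi_{ww^*}(y)=j_{\mu-1}(S_w(y)).
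\end{equation}
Throughout, $\beta:=\mu-1/2$. We use the classical asymptotics (see \cite{W})
\begin{equation}\label{hankel}
j_{\mu-1}(s)=2\re\bigl(g(s)e^{is}\bigr),\quad
g(s)=c_0s^{-\beta}+O(s^{-\beta-1}),\quad g^{(m)}(s)=O(s^{-\beta-m})
\end{equation}
for $s\to\infty$, where $c_0\ne0$, and the bound
$j_{\mu-1}(is)\le Ce^s(1+s)^{-\beta}$ for $s\ge0$.

\subsection{The convolutions}

For $\mu=pd/2$, let $m_\mu$ be the distribution of the upper left
$q\times q$-block of a Haar distributed element of the unitary group
$U_p(\b F)$. For $\mu>d(q-1/2)$, let $m_\mu$ be the probability measure on
$\{v\in M_{q,q}:v^*v<I\}$ with density proportional to
$\Delta(I-v^*v)^{\mu-1-d(q-1/2)}$. The following is proved in Section 3 of
\cite{R}.

\begin{theorem}\label{roesler}
Let $\mu\in\mathcal M_q$, and let $\delta_x*\delta_y$ be the image of $m_\mu$
under
\[
v\mapsto x+y+\sqrt x\,v\sqrt y+\sqrt y\,v^*\sqrt x .
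\]
This defines a hermitian hypergroup $X_{q,\mu}(\b F)$ on $\Pi_q$ with neutral
element $0$ and Haar measure $d\omega=\Delta(x)^{\mu-1-d(q-1)/2}dx$. Each $z$
in the support of $\delta_x*\delta_y$ satisfies
$\sqrt{\tr z}\le\sqrt{\tr x}+\sqrt{\tr y}$. The map $y\mapsto\phi_y$ is a
homeomorphism from $\Pi_q$ onto the dual space, and
\begin{equation}\label{bochner}
\mathcal J_\mu(\xi^*\xi/4)=\int e^{i(v|\xi)}\,dm_\mu(v)\qquad(\xi\in M_{q,q}).
\end{equation}
\end{theorem}

The Fourier transform $\hat\nu(y)=\int\phi_x(y)\,d\nu(x)$ is injective on the
algebra $M_b(X)$ of bounded complex measures. We regard $L^1(X)=L^1(X,\omega)$
as an ideal of $M_b(X)$. The transforms of its elements form a dense subspace
of $C_0(\Pi_q)$. For $a\in\Omega_q$, the Wishart distribution $W_a\in L^1(X)$
is a probability measure with $\widehat{W_a}(y)=e^{-(a|y)/2}$; see
Proposition XV.2.1 of \cite{FK}.

From now on $X=X_{q,\mu}(\b F)$ and $X'=X_{q',\mu'}(\b F')$ are hypergroups as
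in Theorem \ref{roesler}. We often omit the subscript $q$, and a prime marks
the objects belonging to $X'$. As $X_{1,\mu}$ does not depend on the field, we
agree that $\b F=\b R$ if $q=1$, and likewise for $X'$.

\section{Homomorphisms and automorphisms of the hypergroups}

A continuous map $T:X\to X'$ is a hypergroup homomorphism if
$T(\delta_x*\delta_y)=\delta_{Tx}*\delta_{Ty}$ for all $x,y$. To describe
these maps we need the Jordan automorphisms of $H_k(\b F)$, that is, the linear
bijections $\gamma$ with $\gamma(x^2)=\gamma(x)^2$. Put
\[
\Gamma_k(\b F):=\begin{cases}
\{\mathrm{id},\ x\mapsto x^t\}&\text{if }\b F=\b C,\ k\ge2,
\text{ or }\b F=\b H,\ k=2,\\
\{\mathrm{id}\}&\text{otherwise.}\end{cases}
\]
The next lemma is a well-known form of Wigner's theorem, cf.\ \cite{Ba}. We
include the short argument.

\begin{lemma}\label{wigner}
The Jordan automorphisms of $H_k(\b F)$ are the maps $x\mapsto u\gamma(x)u^*$
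with $u\in U_k(\b F)$ and $\gamma\in\Gamma_k(\b F)$.
\end{lemma}

\begin{proof}
These maps preserve squares. For the transposition on $H_2(\b H)$ this follows
from $x^2=(\tr x)x-\Delta(x)I$.

Conversely, after a unitary conjugation a Jordan automorphism fixes all
diagonal matrices. It then acts on the $(i,j)$-entry by an orthogonal map
$\theta_{ij}$ of $\b F$. For $k=2$ it suffices to note that each orthogonal map
of $\b F$ has the form $a\mapsto u_1a\bar u_2$ or $a\mapsto u_1\bar a\bar u_2$
with $|u_1|=|u_2|=1$. For $k\ge3$ we have
$\theta_{il}(ab)=\theta_{ij}(a)\theta_{jl}(b)$ for distinct $i,j,l$.
Conjugating with a diagonal unitary matrix, we achieve $\theta_{1j}(1)=1$ for
all $j$. Then all $\theta_{ij}$ fix $1$, and hence they all agree with one
automorphism of the real algebra $\b F$. This automorphism is the identity, the
complex conjugation, or an inner automorphism of $\b H$.
\end{proof}

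\begin{definition}
A linear map $T:H_q(\b F)\to H_{q'}(\b F')$ is called \emph{standard} if
\[
T(x)=b\,\gamma(axa^*)\,b^*
\]
with matrices $a\in M_{k,q}(\b F)$ and $b\in M_{q',k}(\b F')$ of rank $k\ge1$
and $\gamma\in\Gamma_k(\b F)$, where $k=1$ or $\b F=\b F'$. We say that $T$ has
\emph{property} (R) if for each $v\in\b F^q$ there is $w\in(\b F')^{q'}$,
possibly $0$, with $T(vv^*)=ww^*$.
\end{definition}

The adjoint $T^*$ of a standard map is again standard.

\begin{lemma}\label{linalg}
Let $d'\le d$, and let $T\ne0$ have property {\rm(R)}. Then $T$ is standard,
or $T(x)=(a|x)\,ww^*$ for some $a\in\Pi_q$ and $w\in(\b F')^{q'}$.
\end{lemma}

\begin{proof}
Both $T$ and $T^*$ preserve positivity. Write $T^*(I)=a^*a$ with
$a\in M_{k,q}$ of rank $k$. For $y\ge0$ the matrix $T^*y$ is dominated by a
multiple of $a^*a$. Hence $T(x)=T_1(axa^*)$ with a linear map $T_1$ on $H_k$
such that $T_1^*(I)=I$. Thus $T_1$ preserves traces and maps projections of
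rank one to projections of rank one. We may assume $k,q'\ge2$, as otherwise the
second alternative holds.

Let $E\subset\b F^k$ be a subspace of dimension two. The projections onto the
lines in $E$ form a Euclidean sphere of dimension $d$, on which orthogonal
lines correspond to antipodal points. The image under $T_1$ of the projection
onto $E$ has rank at most two. So $T_1$ maps this sphere into a sphere of the
same kind, of dimension $d'$. Now suppose that an affine map $z\mapsto Az+z_0$
from $\b R^{d+1}$ to $\b R^{d'+1}$ maps the unit sphere into the unit sphere.
Then $(Az|z_0)=0$ and $|Az|^2=(1-|z_0|^2)|z|^2$ for all $z$. As $d'\le d$,
either $A=0$, or else $d'=d$, $z_0=0$ and $A$ is orthogonal. The Grassmannian
is connected, so the same case occurs for all $E$.

In the first case $T_1$ is constant on the projections of rank one, which gives
the second alternative. In the other case $\b F=\b F'$, and $T_1$ preserves
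the orthogonality of such projections. By the spectral theorem, $T_1$ is then
injective and preserves squares, and $T_1(I)$ is a projection of rank $k$.
Comparing dimensions, we see that $T_1$ is a Jordan isomorphism onto the
Hermitian operators on the range of $T_1(I)$. By Lemma \ref{wigner}, $T$ is
standard.
\end{proof}

\begin{theorem}\label{hom}
If $\mu\ne\mu'$, then $0$ is the only hypergroup homomorphism $X\to X'$. If
$\mu=\mu'$, then the nonzero hypergroup homomorphisms are precisely the
restrictions of the standard maps to $\Pi_q$.
\end{theorem}

\begin{proof}
Jordan automorphisms are orthogonal, and they preserve eigenvalues, square
roots and products $yxy$. Together with \eqref{cov} this shows that for
$\mu=\mu'$ each standard map satisfies
\begin{equation}\label{adjoint}
\phi'_{Tx}(y)=\phi_x(T^*y).
\end{equation}
So $T(\delta_{x_1}*\delta_{x_2})$ and $\delta_{Tx_1}*\delta_{Tx_2}$ have the
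same Fourier transform, and $T$ is a homomorphism.

Conversely, let $T\ne0$ be a homomorphism. The support of
$\delta_{T0}=\delta_{T0}*\delta_{T0}$ contains $0$, and so $T0=0$. Each
$\phi'_y\circ T$ is a character of $X$. Hence there is a continuous map
$\tau:\Pi'\to\Pi$ with $\tau(0)=0$ and
\begin{equation}\label{dual}
\phi'_{Tx}(y)=\phi_x(\tau(y)).
\end{equation}
Replace $y$ by $\eps y$ and use \eqref{taylor}. The choice $x=I$ gives
$\tau(\eps y)=O(\eps)$, and then we get for all $x$
\[
\frac{(Tx|y)}{\mu'}=\lim_{\eps\downarrow0}\frac{(x|\tau(\eps y))}{\eps\mu}.
\]
Thus $T$ is linear. As \eqref{dual} is symmetric in $T$ and $\tau$, also $\tau$
is linear, and $\tau=(\mu/\mu')T^*$.

Now take $x$ of rank one and $y=\eps I$. The terms of order $\eps^2$ in
\eqref{dual} yield
\[
\frac{\mu'}{\mu'+1}(\tr Tx)^2\le2\mu'^2Q_{\mu'}(Tx)=\frac{\mu}{\mu+1}(\tr Tx)^2 .
\]
Hence $\mu'\le\mu$, and by symmetry $\mu'=\mu$. So equality holds, which means
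that $T$ has property (R). By symmetry, $T^*$ has property (R) too. Passing to
$T^*$ if necessary, we may assume $d'\le d$ and apply Lemma \ref{linalg}. If
$T(x)=(a|x)ww^*$, then $a$ has rank one by property (R) for $T^*$. Thus $T$ is
standard in both cases.
\end{proof}

\begin{corollary}\label{aut}
$X$ and $X'$ are isomorphic only if $(\b F,q,\mu)=(\b F',q',\mu')$, and
\[
\Aut(X_{q,\mu}(\b F))=\{x\mapsto a\gamma(x)a^*:\
a\in GL(q,\b F),\ \gamma\in\Gamma_q(\b F)\}.
\]
\end{corollary}

\begin{proof}
A bijective standard map has $k=q=q'$, and its inverse is standard. After
composition with a suitable map $x\mapsto axa^*$ it fixes $I$. Being an order
isomorphism, it then preserves the projections, which are the extreme points of
$\{0\le x\le I\}$, and also their orthogonality, which is the relation
$x_1+x_2\le I$. So it is a Jordan automorphism, and Lemma \ref{wigner} applies.
\end{proof}

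\begin{remark}
All automorphisms of $\b H$ are inner. The conjecture of \cite{V} therefore
says that $\Aut(X_{q,\mu}(\b H))$ consists of the maps $x\mapsto axa^*$. By
Corollary \ref{aut} this is true for $q\ne2$. It is false for $q=2$. Indeed,
suppose $x^t=axa^*$ on $H_2(\b H)$. Then $a$ is unitary and commutes with all
real symmetric matrices, so $a=uI$ with $u\in\b H$. This gives
$\bar z=uzu^{-1}$ for all $z\in\b H$, which is impossible.
\end{remark}

\section{Some results about the convolution algebras}

Let $B(X)=\{\hat\nu:\nu\in M_b(X)\}$, with the norm $\|\hat\nu\|_B=\|\nu\|$.
Null sets refer to Lebesgue measure or, equivalently, to $\omega$. Algebra
homomorphisms are complex linear. The first two lemmas are of a standard kind.

\begin{lemma}\label{closed}
Let $(F_n)$ be a bounded sequence in $B(X)$ with $F_n\to F$ almost everywhere.
Then $F$ agrees almost everywhere with an element of $B(X)$ of norm at most
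$\sup\|F_n\|_B$. If $F=1_E$, then $E$ or its complement is a null set.
\end{lemma}

\begin{proof}
Write $F_n=\hat\nu_n$, and let $\nu$ be a weak$^*$ limit point of $(\nu_n)$.
For $f\in L^1(X)$ we have $\int F_nf\,d\omega=\int\hat f\,d\nu_n$ and
$\hat f\in C_0(\Pi)$. Hence $F=\hat\nu$ almost everywhere. The last statement
holds since $\hat\nu$ is continuous and $\Pi$ is connected.
\end{proof}

\begin{lemma}\label{tau}
Let $\Phi:L^1(X)\to M_b(X')$ be a nonzero algebra homomorphism. Then $\Phi$ is
bounded, and $\widehat{\Phi f}=\hat f\circ\tau$ with a continuous map
$\tau:\Pi'\to\Pi\cup\{\infty\}$, where $\hat f(\infty)=0$. The complement of
the open set $Y:=\tau^{-1}(\Pi)$ is a null set. For each $F\in B(X)$, the
function $F\circ\tau$ on $Y$ extends to an element of $B(X')$ of norm at most
$\|\Phi\|\,\|F\|_B$.
\end{lemma}

\begin{proof}
$\Phi$ is bounded because $M_b(X')$ is commutative and semisimple. For
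$f\in C_c(\Pi)$, the support of the $n$-th convolution power $f^{*n}$ has Haar
measure $O(n^{2\mu q})$. By the Cauchy--Schwarz inequality and Plancherel's
theorem,
\[
\|f^{*n}\|_1\le Cn^{\mu q}\|\hat f\|_\infty^{n-1}\|f\|_2 .
\]
Thus each multiplicative linear functional on $L^1(X)$ is dominated by
$\|\hat f\|_\infty$. It is therefore an evaluation of $\hat f$ at a point of
$\Pi\cup\{\infty\}$. This defines $\tau$, and $\tau$ is continuous as the
$\hat f$ are dense in $C_0(\Pi)$.

For $\nu\in M_b(X)$, the transforms of the measures $\Phi(\nu*W_{I/n})$ tend to
$\hat\nu\circ\tau$ on $Y$ and vanish outside $Y$. Now apply Lemma \ref{closed},
first with $\nu=\delta_0$ and then with arbitrary $\nu$.
\end{proof}

We also need two facts in rank one. Let $B_\mu$ be the space of functions
$F(s)=\int_{[0,\infty[} j_{\mu-1}(rs)\,d\nu(r)$, with the norm $\|\nu\|$. This
is $B(X_{1,\mu})$ in the variable $s=\sqrt y$. It is invariant under dilations.
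By \eqref{cov},
\begin{equation}\label{lift}
\|F\circ S_v\|_{B}\le\|F\|_{B_\mu}\quad(F\in B_\mu),\qquad
\bigl(s\mapsto F(s^2vv^*)\bigr)\in B_\mu\quad(F\in B(X))
\end{equation}
for all $v\in\b F^q$. For integer $2\mu$ the first fact reflects the local
description in \cite{G1}. The second one is a variant of Wiener's formula for
the atoms of a measure.

\begin{lemma}\label{wave}
For $\chi\in C_c^\infty(]0,\infty[)$ and $t\ge1$, we have
$\|\chi(s)e^{its}\|_{B_\mu}\le C_\chi t^\beta$.
\end{lemma}

\begin{proof}
By Hankel inversion, the norm is a constant times
$\int_0^\infty|f_t(r)|r^{2\beta}dr$, where
$f_t(r)=\int\chi(s)e^{its}j_{\mu-1}(rs)s^{2\beta}ds$. We integrate by parts,
using \eqref{hankel} if $r\ge1$. This gives
$|f_t(r)|\le C_N(1+r)^{-\beta}(1+|r-t|)^{-N}$ for each $N$, and the claim
follows.
\end{proof}

\begin{lemma}\label{wiener}
Let $c\in\b R$ and $F\in B_\mu$ with $F(s)=j_{\mu-1}(s+c)$ for all large $s$.
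Then $\sin c=0$.
\end{lemma}

\begin{proof}
Consider
\[
\Lambda_\pm(F):=\lim_{\eps\downarrow0}\eps^{\beta+1}
\int_0^\infty e^{-(\eps\pm i)s}F(s)s^{2\beta}\,ds .
\]
By \eqref{hankel} these limits exist, and
$\Lambda_\pm(F)=e^{\pm ic}\Lambda_\pm(j_{\mu-1})\ne0$. On the other hand, by
Section 13.2 of \cite{W},
\[
\int_0^\infty e^{-zs}j_{\mu-1}(rs)s^{2\beta}ds
=\Gamma(2\beta+1)\,z\,(z^2+r^2)^{-\beta-1}\qquad(\re z>0).
\]
For $z=\eps\pm i$ we have $|z^2+r^2|\ge2\eps$, and $\eps/(z^2+r^2)\to0$ unless
$r=1$. If $\nu$ represents $F$, dominated convergence gives
$\Lambda_\pm(F)=\nu(\{1\})\Lambda_\pm(j_{\mu-1})$. Hence $e^{ic}=e^{-ic}$.
\end{proof}

\section{Asymptotic properties of the characters}

We begin with a formula which lowers the rank. Let $\rho_\mu$ be the
probability measure on the unit ball of $\b F^q$ with density proportional to
$(1-|u|^2)^{\mu-1-dq/2}$. For $\mu=dq/2$ we take its weak limit, the uniform
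distribution on the sphere.

\begin{lemma}\label{column}
Let $q\ge2$, $z\in\b C$, and $\xi=(\xi_1,\xi_2)$ with $\xi_1\in\b F^q$ and
$\xi_2\in M_{q,q-1}$. Then
\[
\mathcal J_\mu\bigl(\tfrac{z^2}4\xi^*\xi\bigr)=\int e^{iz(u|\xi_1)}\,
\mathcal J_{\mu-d/2}\bigl(\tfrac{z^2}4\xi_2^*(I-uu^*)\xi_2\bigr)\,d\rho_\mu(u).
\]
\end{lemma}

\begin{proof}
Let first $\mu=pd/2$ and $z\in\b R$. By \eqref{bochner}, the left side is an
average over the orthonormal $q$-frames in $\b F^p$. Given the first vector,
the others form a uniformly distributed frame in its orthogonal complement
$\simeq\b F^{p-1}$. The first $q$ coordinates $u$ of the first vector have the
distribution $\rho_\mu$. This gives the formula. The Taylor coefficients in $z$
of both sides are rational functions of $\mu$, so the formula holds in general.
\end{proof}

For $x\in\Pi_q$ let $\sigma_1\ge\sigma_2\ge\ldots$ be the eigenvalues of
$\sqrt x$. For $q\ge2$ put $\eta:=\beta-d/2$. For $q=1$ put $\sigma_2:=0$ and
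$\eta:=1$. A look at $\mathcal M_q$ shows that
\begin{equation}\label{range}
q\ge2\ \text{ and }\ X\ne X_{2,1}(\b R)\quad\Longrightarrow\quad
\beta\ge1\ \text{ and }\ \eta>0 .
\end{equation}

\begin{lemma}\label{decay}
Let $K\subset\Omega_q$ be a closed ball, and let $\partial$ be a partial
derivative of order $m\ge0$ on $H_q$. Then, for all $x\in\Pi_q$,
\[
\|\partial\phi_x\|_{L^2(K)}\le C(1+\sigma_1)^{m-\beta}(1+\sigma_2)^{-\eta}.
\]
For $q=1$ this also holds for the supremum norm on $K$.
\end{lemma}

\begin{proof}
For $q=1$ use \eqref{hankel}. Let $q\ge2$. For $m=0$ it suffices to estimate
$\int\phi_x^2\,dW_I$, and for this we may take $x$ diagonal. By Theorem
\ref{roesler},
\[
\int\phi_x^2\,dW_I=\int\widehat{W_I}\,d(\delta_x*\delta_x)
=\int\exp\Bigl(-\sum_j\sigma_j^2(1+\re v_{jj})\Bigr)dm_\mu(v).
\]
Omitting the terms with $j\ge3$ increases the integral. We then apply
\eqref{bochner}, continued analytically, and Lemma \ref{column} with $z=i$ and
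$\xi=\mathrm{diag}(\sigma_1^2,\sigma_2^2,0,\ldots,0)$. Here
$\xi_2^*(I-uu^*)\xi_2$ has rank at most one and trace at most $\sigma_2^4$.
Hence
\[
\int\phi_x^2\,dW_I\le e^{-\sigma_1^2}j_{\mu-1}(i\sigma_1^2)\cdot
e^{-\sigma_2^2}j_{\mu-d/2-1}(i\sigma_2^2)
\le C(1+\sigma_1^2)^{-\beta}(1+\sigma_2^2)^{-\eta}.
\]

For the derivatives, choose an orthonormal basis $(e_k)$ of $H_q$ and consider
the operator
\[
L=4\sum_{k,l}\re\tr(e_kye_l)\,\partial_{e_k}\partial_{e_l}+4\mu\,\partial_I ,
\]
which is elliptic on $\Omega_q$. For $\mu=pd/2$ it describes the action of the
Laplacian of $M_{p,q}$ on functions of $y=\xi^*\xi$. Hence
$L\phi_x=-(\tr x)\phi_x$ for these $\mu$, and by rationality for all $\mu$.
Interior elliptic estimates for the powers of $L$, together with the case $m=0$
on a larger ball, give the claim for even $m$. For odd $m$ it follows by
interpolation.
\end{proof}

\begin{lemma}\label{asymp}
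Let $K\subset\Omega_q$ be compact, and let $x=ww^*+VV^*$, where $w\in\b F^q$
and $V$ lies in a bounded subset of $M_{q,q-1}$. Then, uniformly in $V$ and
$y\in K$,
\[
\phi_x(y)=A_{w,V}(y)\,j_{\mu-1}(S_w(y))+O(|w|^{-\beta-1})\qquad(|w|\to\infty).
\]
Here $A_{w,V}(y)\in[-1,1]$ is a continuous function of $(w/|w|,V,y)$.
\end{lemma}

\begin{proof}
For $q=1$ take $A_{w,V}=1$. For $q\ge2$ apply Lemma \ref{column} with $z=1$,
$\xi_1=\sqrt y\,w$ and $\xi_2=\sqrt y\,V$. Put $S=S_w(y)$, $e=\xi_1/S$, and
\[
A_{w,V}(y):=\mathcal J_{\mu-d/2}\bigl(\tfrac14\xi_2^*(I-ee^*)\xi_2\bigr).
\]
As $\mu-d/2\in\mathcal M_{q-1}$, this lies in $[-1,1]$ by \eqref{bochner}.

Under $\rho_\mu$ we may write $u=se+\sqrt{1-s^2}\,u'$. Here $s=(u|e)$ has a
density proportional to $(1-s^2)^{\beta-1}$, and $u'$ is bounded, symmetric and
independent of $s$. The mean over $u'$ of the Bessel function in the integrand
is therefore an even entire function of $s$ with value $A_{w,V}(y)$ at $s=1$.
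So it equals $A_{w,V}(y)+(1-s^2)f(s)$, where each derivative of $f$ is bounded
on $[-1,1]$, uniformly in the parameters. The first summand gives the main
term. The second gives a constant times
$\int_{-1}^1(1-s^2)^\beta f(s)e^{iSs}ds$, which is $O(S^{-\beta-1})$ by the
usual endpoint estimate for Fourier integrals (\cite{E}, Section 2.8).
\end{proof}

\section{A local theorem of Beurling--Helson type}

Let $\mathcal S:=\{\pm S_w:\ w\in\b F^q\setminus\{0\}\}$. These functions are
analytic on $\Omega_q$, and their gradients vanish nowhere.

\begin{proposition}\label{local}
Let $X\ne X_{2,1}(\b R)$ and $0\le\theta\le\beta$. Let $D\subset\Omega_q$ be
open and connected, and let $h:D\to\b R$ be continuous. Assume that for each
closed ball $K\subset D$ there are measures $\nu_t\in M_b(X)$ with
\[
\hat\nu_t=e^{ith}\ \text{ on }K,\qquad\|\nu_t\|\le C_Kt^\theta\qquad(t\ge1).
\]
Then $h$ is constant, or $\theta=\beta$ and $h=S+c$ with $S\in\mathcal S$ and
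$c\in\b R$.
\end{proposition}

The proof occupies this section. We write $H^1$ for the Sobolev space of
functions with one derivative in $L^2$, and start with two observations on
oscillating functions.

\begin{lemma}\label{osc}
Let $K\subset\Omega_q$ be a closed ball and $t_n\to\infty$.
\begin{enumerate}
\item[\rm(1)] Let $f_n\to f$ in $H^1(K)$ with real $f_n$, and let
$e^{it_nf_n}\to G$ weakly in $L^2(K)$. Then $G\,\nabla f=0$ almost everywhere.
\item[\rm(2)] Let $w_n/t_n\to w\ne0$ and $v_n/t_n\to v\ne0$, and put
$R_n=\pm S_{w_n}\pm S_{v_n}$ with any fixed signs. Then a subsequence of
$(e^{iR_n})$ converges uniformly on $K$, or weakly to $0$ in $L^2(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The functions $t_n^{-1}\nabla e^{it_nf_n}=ie^{it_nf_n}\nabla f_n$ tend to
$0$ as distributions, and they also tend to $iG\,\nabla f$.

(2) For equal signs apply (1) with $f=\pm(S_w+S_v)$. For opposite signs,
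\[
R_n=\pm\frac{\ell_n}{S_{w_n/t_n}+S_{v_n/t_n}},\qquad
\ell_n(y):=t_n^{-1}(w_nw_n^*-v_nv_n^*\,|\,y).
\]
If the linear forms $\ell_n$ are bounded, then a subsequence of $(R_n)$
converges uniformly. Otherwise, along a subsequence, $\|\ell_n\|\to\infty$ and
$R_n/\|\ell_n\|\to f=\ell/(S_w+S_v)$ in $C^1(K)$ with a linear form $\ell\ne0$.
We then apply (1) with $\|\ell_n\|$ in place of $t_n$. In both applications of
(1), the function $f$ is analytic, nonzero and homogeneous of degree $1/2$, so
that $\nabla f\ne0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
In Steps 1--5 we assume $\beta>0$.

\smallskip\noindent
\emph{Step 1: $h$ belongs locally to $H^1$.}
If $\beta\ge1$, then the $\phi_x$ are bounded in $H^1(K)$ by Lemma \ref{decay}.
So $e^{ih}\in H^1(K)$, and the claim follows since $h$ is continuous. If
$\beta<1$, then $q=1$ by \eqref{range}. Lemma \ref{decay} now gives
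$|\phi_x(y)-\phi_x(z)|\le C|y-z|^\beta$ on $K$, and hence
\[
|e^{ith(y)}-e^{ith(z)}|\le C(t|y-z|)^\beta .
\]
For $0<|h(y)-h(z)|\le\pi$ we take $t=\pi/|h(y)-h(z)|$ and see that $h$ is
locally Lipschitz.

\smallskip\noindent
\emph{Step 2: Localization to frequencies of order $t$.}
Choose an even real function $k_0\in C_c^\infty(H_q)$ whose Euclidean Fourier
transform is strictly positive, and an integer $N>\beta/2$. Let $k$ arise from
$k_0$ by applying the negative Laplacian $N$ times. The Euclidean Fourier
transform $\kappa$ of $k$ is even, and
\[
0<\kappa(\zeta)\le C\min(1,\|\zeta\|^{2N})\qquad(\zeta\ne0).
\]
Put $P_tf(y)=\int k(\zeta)f(y-\zeta/t)\,d\zeta$. Fix a closed ball
$K\subset D$, and choose the $\nu_t$ for a slightly larger ball. For large $t$
we consider on $K$ the functions
\[
G_t:=P_te^{ith},\qquad u_{t,x}:=t^\beta P_t\phi_x .
\]
By Step 1 the difference quotients of $h$ converge in $L^2(K)$. Therefore
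\begin{equation}\label{G1}
G_t=\kappa(\nabla h)\,e^{ith}+o(1)\quad\text{in }L^2(K)\qquad(t\to\infty).
\end{equation}
With $\lambda_t=t^{-\beta}\nu_t$ we also have
\begin{equation}\label{G2}
G_t=\int u_{t,x}\,d\lambda_t(x),\qquad\|\lambda_t\|\le Ct^{\theta-\beta}.
\end{equation}
We use Lemma \ref{decay} with $m=0$, and with $m=2N$ after moving the
Laplacians from $k_0$ to $\phi_x$. With $r=(1+\sigma_1)/t$ this gives
\begin{equation}\label{ubound}
\|u_{t,x}\|_{L^2(K)}\le C\min(r^{-\beta},r^{2N-\beta})(1+\sigma_2)^{-\eta}\le C .
\end{equation}
If $\theta<\beta$, then $G_t\to0$. In this case $\nabla h=0$ by \eqref{G1}, and
$h$ is constant. From now on let $\theta=\beta$.

We record the following alternative.

\begin{itemize}
\item[$(*)$] Let $t_n\to\infty$ and $x_n\in\Pi_q$. Then $u_{t_n,x_n}\to0$ in
$L^2(K)$, or along a subsequence
\[
u_{t_n,x_n}=Be^{iS_{w_n}}+\bar Be^{-iS_{w_n}}+o(1)\quad\text{uniformly on }K .
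\]
Here $w_n/t_n\to w\ne0$, and $B$ is continuous with $|B|\le C_0$, where $C_0$
does not depend on the sequences.
\end{itemize}

Indeed, assume that the first case does not hold. By \eqref{ubound} and
$\beta,\eta>0$, there is a subsequence along which $r$, $1/r$ and $\sigma_2$
are bounded. The spectral theorem gives $x_n=w_nw_n^*+V_nV_n^*$, where we may
assume $w_n/t_n\to w\ne0$ and $V_n\to V$. By Lemma \ref{asymp} and
\eqref{hankel},
\[
t_n^\beta\phi_{x_n}=2\re\bigl(c_0S_w^{-\beta}A_{w,V}\,e^{iS_{w_n}}\bigr)+o(1)
\]
uniformly near $K$. Applying $P_{t_n}$, we obtain $(*)$ with
$B=c_0\,\kappa(\nabla S_w)S_w^{-\beta}A_{w,V}$. On $K$, both $S_w$ and
$\|\nabla S_w\|$ are comparable with $|w|$. Hence
$|B|\le C\min(|w|^{-\beta},|w|^{2N-\beta})\le C_0$.

\smallskip\noindent
\emph{Step 3: Weak limits.}
Let $t_n\to\infty$ and $v_n/t_n\to v\ne0$. With a fixed sign put
$S^{(n)}=\pm S_{v_n}$ and $S=\pm S_v$. Suppose that
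$G_{t_n}e^{-iS^{(n)}}\to G$ weakly in $L^2(K)$. We claim that $G$ is continuous
in the interior of $K$, and that
\begin{equation}\label{grad}
\nabla h=\nabla S\quad\text{almost everywhere on }\{G\ne0\}.
\end{equation}
Statement \eqref{grad} follows from \eqref{G1} and Lemma \ref{osc}(1), applied
along a subsequence to $f_n=h-S^{(n)}/t_n$.

To prove the continuity, let $\mathcal B$ be a closed ball in $L^2(K)$, centered
at $0$, which contains all $u_{t,x}$. It is compact and metrizable in the weak
topology. Let $\tilde\lambda_n$ be the image of $\lambda_{t_n}$ under the
continuous map $x\mapsto u_{t_n,x}e^{-iS^{(n)}}\in\mathcal B$. We may assume
that $\tilde\lambda_n$ converges weak$^*$ to a measure $\tilde\lambda$ on
$\mathcal B$. By \eqref{G2},
\[
G=\int_{\mathcal B}u\,d\tilde\lambda(u)\quad\text{in the weak sense.}
\]
Each $u$ in the support of $\tilde\lambda$ is, along a subsequence, the weak
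limit of functions $u_{t_n,x_n}e^{-iS^{(n)}}$. By $(*)$ and Lemma \ref{osc}(2),
such a $u$ is continuous with $|u|\le2C_0$. For an interior point $y$ of $K$,
the map $u\mapsto u(y)$ is a Borel function on this support, being a limit of
averages over balls. So $G(y)=\int u(y)\,d\tilde\lambda(u)$, and $G$ is
continuous by dominated convergence.

\smallskip\noindent
\emph{Step 4: If $h$ is not constant, then $h=S+c$ on some ball.}
Choose $K$ such that $\nabla h$ does not vanish almost everywhere on $K$. By
\eqref{G1} and \eqref{G2},
\[
\int\langle u_{t,x},G_t\rangle\,d\lambda_t(x)=\|G_t\|_{L^2(K)}^2
\longrightarrow\|\kappa(\nabla h)\|^2_{L^2(K)}>0 .
\]
Hence there are $t_n\to\infty$ and $x_n$ for which
$|\langle u_{t_n,x_n},G_{t_n}\rangle|$ is bounded away from $0$. So the second
case of $(*)$ occurs. For one of the two choices $S^{(n)}=\pm S_{w_n}$, the
sequence $G_{t_n}e^{-iS^{(n)}}$ then has a weak limit point $G$ which is not
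orthogonal to $B$, respectively $\bar B$. In particular $G\ne0$. By Step 3,
$G$ has no zeros on some ball, and there $h=S+c$ with $S\in\mathcal S$ and
$c\in\b R$.

\smallskip\noindent
\emph{Step 5: Continuation.}
Let $O$ be the interior of $\{y\in D:h(y)=S(y)+c\}$, and let $y_1\in D$ lie in
the closure of $O$. Take a ball $K$ with center $y_1$, and numbers
$t_n\to\infty$ with $e^{it_nc}=1$. Let $G$ be a weak limit point of
$G_{t_n}e^{-it_nS}$. By \eqref{G1} we have $G=\kappa(\nabla S)$ on $O\cap K$.
As $G$ is continuous, $G(y_1)=\kappa(\nabla S(y_1))\ne0$. By \eqref{grad},
$h-S$ is constant near $y_1$, and so $y_1\in O$. Since $D$ is connected, $O=D$.

\smallskip\noindent
\emph{Step 6: The case $\beta=0$.}
Here $X=X_{1,1/2}$, and in the variable $s=\sqrt y$ the $\hat\nu_t$ are
Fourier--Stieltjes transforms on $\b R$ with bounded norms. We have to show
that $h$ is affine in $s$. This is the local form of the classical theorem
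\cite{BeH}, and we recall a standard proof.

Let $J$ be an open interval with compact closure in the domain. On the convex
set $Q=\{s\in J^3:s_1+s_2-s_3\in J\}$ put
\[
H(s)=h(s_1)+h(s_2)-h(s_3)-h(s_1+s_2-s_3).
\]
The means $n^{-1}\sum_{t=1}^ne^{itH}$ are restrictions of Fourier--Stieltjes
transforms on $\b R^3$ with bounded norms. They converge to the indicator
function of $Z=\{H\in2\pi\b Z\}$. As in Lemma \ref{closed}, $Z$ or
$Q\setminus Z$ is a null set. Now fix a real $\chi\in C_c^\infty(J)$,
$\chi\ne0$. The Fourier transforms of the functions $\chi e^{ith}$ are bounded
in $L^1$ and have constant $L^2$-norm. By H\"older's inequality their
$L^4$-norms are bounded below, that is,
\[
\int_Q\chi(s_1)\chi(s_2)\chi(s_3)\chi(s_1+s_2-s_3)\,e^{itH(s)}\,ds\ge C^{-1}>0 .
\]
So $Z$ is not a null set. By continuity $H=0$ on $Q$, and $h$ is affine.
\end{proof}

\section{Homomorphisms of the convolution algebras}

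We now state the main results. Recall that $X$ and $X'$ are arbitrary
hypergroups as in Theorem \ref{roesler}.

\begin{theorem}\label{main}
Let $\mu\le\mu'$, and let $\Phi:L^1(X)\to M_b(X')$ be a nonzero algebra
homomorphism. Then one of the following holds.
\begin{enumerate}
\item[\rm(1)] $\Phi f=\hat f(y_0)\,\delta_0$ for some $y_0\in\Pi_q$.
\item[\rm(2)] $\mu=\mu'$, and $\widehat{\Phi f}=\hat f\circ T^*$ for a linear
map $T\ne0$ with property {\rm(R)}.
\end{enumerate}
If $d'\le d$ in case {\rm(2)}, then $T$ is a hypergroup homomorphism and
$\Phi f=T(f\omega)$, or else $T^*y=(w^*yw)\,a$ for some $a\in\Pi_q$ and
$w\in(\b F')^{q'}$.
\end{theorem}

\begin{theorem}\label{iso}
Each algebra isomorphism $L^1(X)\to L^1(X')$ or $M_b(X)\to M_b(X')$ has the
form $\nu\mapsto T(\nu)$ with a hypergroup isomorphism $T$. Thus
$(\b F,q,\mu)=(\b F',q',\mu')$, and $T(x)=a\gamma(x)a^*$ with $a\in GL(q,\b F)$
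and $\gamma\in\Gamma_q(\b F)$. Each injective algebra homomorphism
$L^1(X)\to M_b(X)$ has this form as well.
\end{theorem}

Let $\Phi$ be as in Theorem \ref{main}, and let $\tau$ and $Y$ be as in Lemma
\ref{tau}. For $v\in\b F^q$ we consider on $Y$ the function
\[
h_v:=S_v\circ\tau=\sqrt{v^*\tau v}.
\]

\begin{lemma}\label{global}
We have $Y=\Pi'$. For each $v$, the function $h_v$ is constant, or $\mu=\mu'$
and $h_v=S_w$ for some $w\in(\b F')^{q'}$.
\end{lemma}

\begin{proof}[Proof for $X'\ne X_{2,1}(\b R)$]
Apply Lemmas \ref{tau} and \ref{closed} to the functions
$\widehat{W_{nI}}\circ\tau$. They show that $\{\tau=0\}$ or its complement is a
null set. In the second case $\tau=0$ by continuity. We may thus assume that
the open set
\[
Y_0:=\{y\in Y\cap\Omega':\ \tau(y)\ne0\}
\]
has full measure.

By Lemma \ref{wave}, \eqref{lift} and Lemma \ref{tau}, for each
$\chi\in C_c^\infty(]0,\infty[)$ the function $\chi(h_v)e^{ith_v}$ extends to
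an element of $B(X')$ of norm $O(t^\beta)$. So Proposition \ref{local} applies
to $X'$, with $\theta=\beta\le\beta'$, on each component of
$\{y\in Y_0:h_v(y)>0\}$. On such a component we obtain
\begin{equation}\label{square}
v^*\tau v=(S_w+c)^2,\qquad\text{where }w=0\text{ unless }\mu=\mu' .
\end{equation}

For $y\in Y_0$, the matrices $vv^*$ with $h_v(y)>0$ span $H_q$. Hence $\tau$
agrees near $y$ with a function which is analytic on $\Omega'$ and continuous
on $\Pi'$. Let $O$ be a component of $Y_0$. By the identity theorem, $\tau$
agrees on all of $O$ with one such function $\tilde\tau$. As $\tau$ is
continuous with values in $\Pi\cup\{\infty\}$, we get $\overline O\subset Y$,
and $\tau=\tilde\tau$ on $\overline O$. In particular, $O$ is a component of
$\{y\in\Omega':\tilde\tau(y)\ne0\}$.

Let $v$ be such that $h_v$ does not vanish identically on $O$. Then
$v^*\tilde\tau v=(S_w+c)^2$ on $\Pi'$, with $w$ and $c$ as in \eqref{square}.
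If $w=0$ or $c=0$, then $\tilde\tau$ has no zeros in $\Omega'$, and
$O=\Omega'$.

Assume now that $w\ne0$ and $c\ne0$. The sets
$O_\pm=\{y\in\Omega':\pm(S_w(y)+c)>0\}$ are convex and contain no zeros of
$\tilde\tau$. So each of them is contained in $O$ or disjoint from $O$. Suppose
that $O_+\subset O$, and choose $u$ with $|w^*u|=1$. For large $s$ we then have
$s^2uu^*\in\overline O$ and $h_v(s^2uu^*)=s+c$. Since $\mu=\mu'$, Lemma
\ref{tau} and \eqref{lift} show that for each $t>0$ the function
$j_{\mu-1}(t(s+c))$ agrees for large $s$ with an element of $B_\mu$. After a
dilation, Lemma \ref{wiener} gives $\sin(tc)=0$ for all $t>0$, a contradiction.
Hence $O$ does not meet $O_+$. It follows that $c<0$ and
$O=O_-=\{y\in\Omega':S_w(y)<|c|\}$.

So if $w\ne0$ and $c\ne0$ occurs at all, then $Y_0\ne\Omega'$, and each
component of $Y_0$ has the form just found. Each such set contains $\eps I$ for
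small $\eps$, so there is only one component. This is impossible, as $Y_0$ has
full measure. We conclude that always $w=0$ or $c=0$. Hence $O=\Omega'$ and
$Y\supset\overline O=\Pi'$.
\end{proof}

\begin{proof}[Proof for $X'=X_{2,1}(\b R)$]
For $y\in\Pi_2$ define a linear form on $H_2\times\b R$ by
$\ell_y(x,r)=(x|y)+2r\sqrt{\Delta(y)}$. Integration over the two components of
$O(2)$ in \eqref{bochner} gives
\[
\phi'_x(y)=\frac12\sum_\pm
j_0\Bigl(\sqrt{\ell_y\bigl(x,\pm\sqrt{\Delta(x)}\bigr)}\Bigr).
\]
For $\nu\in M_b(X')$ let $\tilde\nu$ be the mean of the images of $\nu$ under
the two maps $x\mapsto(x,\pm\sqrt{\Delta(x)})$. Put
$R_y\nu:=\ell_y(\tilde\nu)\in M_b(X_{1,1})$. Then
\begin{equation}\label{ray}
\widehat{R_y\nu}(r)=\hat\nu(ry)\qquad(r\ge0),
\end{equation}
so $R_y$ is an algebra homomorphism. The homomorphism $R_y\Phi$ belongs to the
map $r\mapsto\tau(ry)$, and the case already proved applies to it whenever it
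is nonzero. Taking $y\in Y$, we get $0\in Y$. Then all $R_y\Phi$ are nonzero,
and so $Y=\Pi'$. Moreover, on each ray $h_v$ is constant, or $\mu=1$ and
$h_v(ry)=\sqrt r\,h_v(y)$. Thus $h_v$ is constant if $\mu<1$ or $h_v(0)\ne0$.

It remains to treat the case $\mu=1$ and $h_v(ry)=\sqrt r\,h_v(y)$ for all
$r,y$. By Lemma \ref{tau} there is a measure $\nu$ with $\hat\nu=j_0(h_v)$, and
\eqref{ray} gives
\begin{equation}\label{push}
\ell_y(\tilde\nu)=\delta_{h_v(y)^2}\qquad(y\in\Pi_2).
\end{equation}
For $z_1\ne z_2$, the function $y\mapsto\ell_y(z_1-z_2)$ is analytic on
$\Omega_2$ and not identically zero. By Fubini's theorem, for almost all $y$
the set
\[
\{(z_1,z_2):\ z_1\ne z_2,\ \ell_y(z_1)=\ell_y(z_2)\}
\]
is null for $|\tilde\nu|\otimes|\tilde\nu|$. For these $y$, the restriction of
$\tilde\nu$ to each level set of $\ell_y$ is a multiple of a point measure. By
\eqref{push}, $\tilde\nu$ therefore has exactly one atom $z$, and
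$\ell_y(z)=h_v(y)^2$. As $\tilde\nu$ is invariant under $(x,r)\mapsto(x,-r)$,
we have $z=(x,0)$ with $\Delta(x)=0$, that is, $x=ww^*$. So $h_v=S_w$ almost
everywhere, and by continuity everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use Lemma \ref{global}. If $\mu<\mu'$, then all $h_v$ are constant. If
$\tau(0)\ne0$, then $h_v(0)\ne0$ for a dense set of vectors $v$, and these
$h_v$ are constant. In both cases $\tau$ is constant, which is (1).

Otherwise $\mu=\mu'$, and for each $v$ there is $w$, possibly $0$, with
$(vv^*|\tau(y))=(ww^*|y)$ for all $y$. So $\tau$ is linear, and its adjoint $T$
has property (R). This is (1) if $T=0$, and (2) if $T\ne0$. The last statement
follows from Lemma \ref{linalg}, Theorem \ref{hom} and \eqref{adjoint}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
Let first $\Phi:L^1(X)\to M_b(X')$ be an injective homomorphism, where
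$\mu\le\mu'$. Then case (2) of Theorem \ref{main} holds. The transform of
$\Phi W_a$ is $e^{-(Ta|y)/2}$. So $T$ is injective on $\Omega_q$, and hence on
$H_q$.

Suppose in addition that $\dim H=\dim H'$ and $d'\le d$. Then $T$ is bijective.
It is standard by Lemma \ref{linalg}, because the second alternative there
forces $q=q'=1$. So $T$ is a hypergroup isomorphism which induces $\Phi$. For
$X'=X$ this proves the last statement of the theorem.

Now let $\Phi$ be an isomorphism of one of the two kinds. Passing to
$\Phi^{-1}$ if necessary, we may assume $\mu\le\mu'$. The first paragraph,
applied to the restriction of $\Phi$ to $L^1(X)$, gives $\mu=\mu'$. It then
applies to $\Phi^{-1}$ as well, and so $\dim H=\dim H'$. By symmetry we may
assume $d'\le d$. Thus $\Phi$ is induced on $L^1(X)$ by a hypergroup
isomorphism $T$. In the case of the measure algebras we have, for all $\nu$,
\[
\Phi\nu*T(W_I)=\Phi(\nu*W_I)=T(\nu)*T(W_I).
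\]
The transform of $T(W_I)$ has no zeros, and so $\Phi\nu=T(\nu)$. Corollary
\ref{aut} completes the proof.
\end{proof}

\begin{remark}
The following examples show that the hypotheses and the alternatives in Theorem
\ref{main} are needed.
\begin{enumerate}
\item[\rm(1)] Let $\mu>\mu'$. By Sonine's formula (see \cite{W}),
$j_{\mu-1}(s)$ is an average of the functions $j_{\mu'-1}(rs)$ with
$r\in[0,1]$. So $\tau(y)=(w^*yw)\,vv^*$ defines an algebra homomorphism for all
$v$ and $w$. Hence the theorem fails for every pair with $\mu>\mu'$.
\item[\rm(2)] Let $p\ge q\ge2$. If $M_{p,q}(\b C)$ is identified with
$M_{2p,q}(\b R)$, then $U_p(\b C)\subset O(2p)$. This gives an embedding
$M_b(X_{q,p}(\b R))\to M_b(X_{q,p}(\b C))$ for which $T$ is the inclusion
$H_q(\b R)\subset H_q(\b C)$. So the condition $d'\le d$ cannot be omitted.
\item[\rm(3)] The maps $R_y$ in \eqref{ray} with $y\in\Omega_2$ realize the
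last alternative, and they are not induced by hypergroup homomorphisms.
\end{enumerate}
We have not determined exactly which of the nonstandard maps with property (R)
belong to algebra homomorphisms.
\end{remark}

\begin{thebibliography}{BeH}

\bibitem[Ba]{Ba} V. Bargmann, Note on Wigner's theorem on symmetry operations.
\emph{J. Math. Phys.} 5 (1964), 862--868.

\bibitem[BeH]{BeH} A. Beurling, H. Helson, Fourier--Stieltjes transforms with
bounded powers. \emph{Math. Scand.} 1 (1953), 120--126.

\bibitem[BH]{BH} W.R. Bloom, H. Heyer, \emph{Harmonic Analysis of Probability
Measures on Hypergroups.} De Gruyter, Berlin, 1995.

\bibitem[BW]{BW} W.R. Bloom, M.E. Walter, Isomorphisms of hypergroups.
\emph{J. Austral. Math. Soc. Ser. A} 52 (1992), 383--400.

\bibitem[C]{C} P.J. Cohen, On homomorphisms of group algebras.
\emph{Amer. J. Math.} 82 (1960), 213--226.

\bibitem[E]{E} A. Erd\'elyi, \emph{Asymptotic Expansions.} Dover, New York,
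1956.

\bibitem[FK]{FK} J. Faraut, A. Kor\'anyi, \emph{Analysis on Symmetric Cones.}
Oxford University Press, 1994.

\bibitem[G1]{G1} M. Gatesoupe, Caract\'erisation locale de la sous-alg\`ebre
ferm\'ee des fonctions radiales de $\mathcal FL^1(\b R^n)$.
\emph{Ann. Inst. Fourier} 17 (1967), 93--107.

\bibitem[G2]{G2} M. Gatesoupe, Sur les transform\'ees de Fourier radiales.
\emph{M\'em. Soc. Math. France} 28 (1971).

\bibitem[Ha]{Ha} W. Hazod, Probability on matrix-cone hypergroups: limit
theorems and structural properties. \emph{J. Appl. Anal.} 15 (2009).

\bibitem[L]{L} N. Leblanc, Les endomorphismes d'alg\`ebre \`a poids.
\emph{Bull. Soc. Math. France} 99 (1971).

\bibitem[R]{R} M. R\"osler, Bessel convolutions on matrix cones.
\emph{Compos. Math.} 143 (2007), 749--779.

\bibitem[V]{V} M. Voit, Bessel convolutions on matrix cones: Algebraic
properties and random walks. \emph{J. Theoret. Probab.} 22 (2009), 741--771.
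We refer to the version of March 2006, arXiv:math/0603017.

\bibitem[W]{W} G.N. Watson, \emph{A Treatise on the Theory of Bessel
Functions.} 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
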